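\documentclass[preprint,number]{elsarticle}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newdefinition{ex}{Example}[section]
\newdefinition{newdef}{Definition}[section]
\newproof{pf}{Proof}
\newcommand{\T}{\mathbb T}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\begin{frontmatter}

\title{On the norms of the Wiener--Hopf factors of a polynomial and the oscillation of its argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $p$ be a complex polynomial of degree at most $\nu$ with no zeros on the unit circle and $\varkappa$ zeros inside it. Let $p=p_1p_2$ separate the interior zeros from the exterior ones. We ask how large $\|p_1\|\,\|p_2\|/\|p\|$ can be if the argument of $z^{-\varkappa}p(z)$ oscillates by at most $\omega$ on the circle. For the maximum norm and for the $1$-norm of the coefficients, we find the supremum up to an absolute constant factor, uniformly in $\nu$ and $\omega$. The answer joins the spectral factorization ($\omega=0$) to Boyd's exponential bound. For fixed $\omega$ it has order $\nu^{\omega/\pi}$ in the first norm and $\nu^{\max\{1,\omega/\pi\}}$ in the second. We also show that Boyd's inequality holds in the $1$-norm with the loss of only an absolute constant.
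\end{abstract}

\begin{keyword}
Wiener--Hopf factorization \sep norms of polynomial factors \sep Boyd's inequality \sep Toeplitz matrices
\MSC[2010] 47A68 \sep 30C10 \sep 15B05
\end{keyword}

\end{frontmatter}

\section{Introduction}

To find the Wiener--Hopf factorization of a polynomial $p$ of degree $\nu$ with no zeros on the unit circle $\T$, one splits it as $p=p_1p_2$, where $p_1$ has the $\varkappa$ zeros inside $\T$ and $p_2$ has the others. The algorithms of D.A.~Bini and A.~B\"ottcher~\cite{BB} and of V.M.~Adukov~\cite{Ad} do this by solving finite Toeplitz systems. The accuracy guaranteed in~\cite{Ad} depends on a number $\delta_0$, to be supplied in advance, such that
$$
\|p_1\|\,\|p_2\|\le\delta_0\|p\| .
$$
Here $\|\cdot\|$ is the sum of the moduli of the coefficients.

The available values of $\delta_0$ are far apart. For the spectral factorization, in which $z^{-\varkappa}p(z)$ has constant argument on $\T$, one may take $\delta_0=\nu/2+1$ \cite[Proposition~2.1]{Ad}. For a general polynomial the value used in~\cite{Ad} is $\delta^\nu\sqrt{(\varkappa+1)(\nu-\varkappa+1)}$. It comes from D.W.~Boyd's inequality~\cite{Boyd} for the maximum norm on $\T$,
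$$
\|p_1\|_C\|p_2\|_C\le\delta^\nu\|p\|_C,\qquad \delta=e^{2G/\pi}=1.7916\ldots,
$$
where $G$ is Catalan's constant. What lies between the linear and the exponential bound, and can one tell where a polynomial belongs before factoring it?

We measure the departure from the spectral case by the oscillation $\omega(p)$ of the argument of $z^{-\varkappa}p(z)$ on $\T$. This number is obtained from the same integral as the index $\varkappa$. Put
\begin{equation}\label{B}
B(\nu,\omega)=\exp\left(\frac1\pi\int_0^{\min\{\omega,\,\pi\nu/2\}}\log\cot\frac{s}{2\nu}\,ds\right).
\end{equation}
Then $B(\nu,0)=1$, and $B(\nu,\omega)=\delta^\nu$ for $\omega\ge\pi\nu/2$. Our main result (Theorem~\ref{main}) is that
$$
\sup\frac{\|p_1\|_C\|p_2\|_C}{\|p\|_C}\asymp B(\nu,\omega),\qquad
\sup\frac{\|p_1\|\,\|p_2\|}{\|p\|}\asymp B(\nu,\max\{\omega,\pi\}).
$$
The suprema are taken over all $p$, of any index, with $\deg p\le\nu$, no zeros on $\T$, and $\omega(p)\le\omega$. The implied constants are absolute, and the first upper bound holds with constant~$1$. Thus the linear order in the spectral case is exact, it persists up to $\omega=\pi$, and it fails for every fixed $\omega>\pi$. At the other end, the square root in the general value of $\delta_0$ can be replaced by an absolute constant.

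Inequalities for the norms of factors on the circle go back to A.O.~Gelfond and K.~Mahler~\cite{Mahler}; see~\cite{Pr} for a survey. Boyd showed that the base $\delta$ is optimal. The work closest to our question is that of W.~Lawton~\cite[Section~2]{Law}. He traced the size of the factors in an example to its large argument, and obtained smaller bounds for symbols with positive real part. A related quantity, the continuity constant of the spectral factorization, was shown by H.~Boche and V.~Pohl~\cite{BP} to grow at least logarithmically with the degree. We know of no earlier two-sided estimate in terms of $\nu$ and $\omega$.

From~\cite{Boyd,Pr} we take the device of writing a maximum of logarithms as a logarithmic potential. We combine it with a truncation, after which the remaining term can be integrated by parts against the argument. For the $1$-norm we keep the remainders of this estimate and deduce that a nearly extremal factor has a single peak with Gaussian decay.

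Section~2 sets the problem and treats small $\omega$. Section~3 proves the basic inequality, and Section~4 carries it over to the $1$-norm. The lower bounds and the main theorem are in Section~5. Section~6 returns to the algorithm.

\section{Preliminaries}

We write $m$ for the normalized Lebesgue measure on $\T$ and $\|\cdot\|_2$ for the norm of $L^2(m)$. Functions of $t=e^{i\theta}$ are also regarded as functions of $\theta$, and are differentiated in $\theta$. The letters $c,C$ denote positive absolute constants, which may change from line to line. A polynomial $g$ of degree at most $n$ satisfies
\begin{equation}\label{norms}
\|g\|_2\le\|g\|_C\le\|g\|\le\sqrt{n+1}\,\|g\|_2 .
\end{equation}

\begin{newdef}
Let $p$ have no zeros on $\T$ and $\varkappa$ zeros inside $\T$. Let $\varphi$ be a continuous branch of $\arg(t^{-\varkappa}p(t))$ on $\T$, and put $\omega(p)=\max\varphi-\min\varphi$. For an integer $\nu\ge1$ and a real $\omega\ge0$ define
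$$
\delta_C(\nu,\omega)=\sup\frac{\|p_1\|_C\|p_2\|_C}{\|p\|_C},\qquad
\delta_0(\nu,\omega)=\sup\frac{\|p_1\|\,\|p_2\|}{\|p\|},
$$
where $p$ runs over all such polynomials with $\deg p\le\nu$ and $\omega(p)\le\omega$.
\end{newdef}

Clearly $\omega(p\tilde p)\le\omega(p)+\omega(\tilde p)$. In particular $\omega(p)\le\pi\deg p$, so the value $\omega=\pi\nu$ imposes no restriction.

Since $\pi/4\le x\cot x\le1$ on $(0,\pi/4]$, we have
\begin{equation}\label{Bsize}
\left(\frac{\pi e\nu}{2\omega}\right)^{\omega/\pi}\le B(\nu,\omega)\le\left(\frac{2e\nu}{\omega}\right)^{\omega/\pi},\qquad 0<\omega\le\frac{\pi\nu}2 .
\end{equation}
Hence $B(\nu,\omega)$ has order $\nu^{\omega/\pi}$, uniformly on every bounded range of $\omega$. Differentiating~(\ref{B}) and using $x/\sin x\le\pi/2$ on $(0,\pi/2]$, we get $\nu\,\partial_\nu\log B\le\omega/2$. Therefore
\begin{equation}\label{Bdeg}
B(\nu',\omega)\ge(\nu'/\nu)^{\omega/2}B(\nu,\omega),\qquad 0<\nu'\le\nu .
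\end{equation}

Multiplying $p$ by a nonzero constant or by a power of $z$ changes neither $\omega(p)$ nor the two quotients. So we may assume that
\begin{equation}\label{q}
t^{-\varkappa}p(t)=\overline{q_1(t)}\,q_2(t)\ \text{ on }\T,\qquad
q_i(z)=\prod_{j=1}^{\nu_i}(1-\bar\eta_{ij}z),\quad|\eta_{ij}|<1,
\end{equation}
where $\nu_1=\varkappa$, $\nu_1+\nu_2=\nu$, and $q_i$ has the same norms as $p_i$. Conversely, every such pair $q_1,q_2$ defines a polynomial of degree at most $\nu$. The two members of the pair play symmetric roles.

Put $f=q_2/q_1$ and $\log f(0)=0$, so that we may take $\varphi=\operatorname{Im}\log f$. Suppose that $\omega(p)\le\omega$, where $\omega>0$. By the maximum principle, each of the functions $f^{\pm\pi/\omega}$ maps the disc into a closed half-plane with $0$ on its boundary. Each equals $1$ at the origin. By Carath\'eodory's inequality,
\begin{equation}\label{car}
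\text{the Taylor coefficients of } f^{\pm\pi/\omega}\text{ have modulus at most }2 .
\end{equation}

\begin{prop}\label{small}
Let $p$ have degree $\nu$ and no zeros on $\T$.
\begin{enumerate}[(i)]
\item If $\omega(p)\le\pi$, then $\|p_1\|\,\|p_2\|\le\sqrt{(\varkappa+1)(\nu-\varkappa+1)}\,\|p\|$.
\item If $\omega(p)\le\pi\alpha$ with $1<\alpha\le4$, then $\|p_1\|\,\|p_2\|\le C\nu^\alpha\|p\|$.
\end{enumerate}
\end{prop}
\begin{pf}
Write $\bar q_1q_2=\sum a_jt^j$, so that $\sum|a_j|=\|p\|$. Let $f_j$ and $f_j^-$ be the Taylor coefficients of $f$ and $1/f$. From $|q_2|^2=f\cdot q_1\bar q_2$ and $|q_1|^2=f^{-1}\cdot\bar q_1q_2$ we get
\begin{equation}\label{pairing}
\|q_2\|_2^2=\sum_{j=0}^\nu f_j\bar a_j,\qquad\|q_1\|_2^2=\sum_{j=0}^\nu f^-_ja_{-j}.
\end{equation}
In case (i), (\ref{car}) and $f_0=f_0^-=1$ give $\|q_1\|_2^2+\|q_2\|_2^2\le2\|p\|$. Hence $\|q_1\|_2\|q_2\|_2\le\|p\|$, and we apply~(\ref{norms}).

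In case (ii) we need a coefficient bound of the kind found in~\cite{BCK}, which we prove directly. There is a unimodular $\lambda$ with $|\arg\lambda f|\le\pi\alpha/2$ in the disc. The negative part of $\re\lambda f$ is then at most $\frac\pi2(\alpha-1)|f|$. For $r=1-1/(2\nu)$ and $1\le j\le\nu$, this gives
$$
\tfrac12|f_j|\le r^j|f_j|\le2\int|\re\lambda f(rt)|\,dm\le2+2\pi(\alpha-1)\int|f(rt)|\,dm .
$$
The function $f^{1/\alpha}$ is subordinate to $(1+\zeta z)/(1-z)$ for some $\zeta\in\T$. By Littlewood's subordination theorem~\cite{Duren},
$$
\int|f(rt)|\,dm\le2^\alpha\int|1-rt|^{-\alpha}dm\le\frac{C\nu^{\alpha-1}}{\alpha-1}.
$$
So $|f_j|\le C\nu^{\alpha-1}$, and the same holds for $f_j^-$. Now use (\ref{pairing}) and~(\ref{norms}). $\ \ \Box$
\end{pf}

For $\varkappa=\nu/2$, part (i) gives exactly the constant $\nu/2+1$ of the spectral case.

\section{The basic inequality}

In this section and the next, $p$ has the form~(\ref{q}), $\omega>0$, and $\omega(p)\le\omega$. We put
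$$
h=\min\{\omega/\nu,\pi/2\},\qquad\gamma=\tan(h/2),\qquad L=-\log\gamma\ge0 .
$$
Note that $\omega L=\nu hL$, since $L=0$ if $h=\pi/2$. Let $\psi$ differ from $\varphi$ by a constant and satisfy $|\psi|\le\omega/2$. Let
$$
M=\log\|p\|_C,\qquad H(z)=M-\log|q_1(z)q_2(z)| .
$$
The function $H$ is harmonic and nonnegative on the closed disc.

Let $P_\eta(t)=(1-|\eta|^2)/|t-\eta|^2$ be the Poisson kernel, and put $d_i=\sum_jP_{\eta_{ij}}\ge0$. Then $\int d_i\,dm=\nu_i$, and the Poisson formula gives
\begin{equation}\label{pot}
\log|q_i(z)|=\int\log|t-z|\,d_i(t)\,dm(t),\qquad|z|\le1 .
\end{equation}
On $\T$ we have $\re\bigl(z\frac{d}{dz}\log q_i\bigr)=(\nu_i-d_i)/2$. With $\partial_n$ denoting the outer normal derivative, it follows that
\begin{equation}\label{der}
2\psi'=d_1-d_2+\nu_2-\nu_1,\qquad2\partial_nH=d_1+d_2-\nu .
\end{equation}

For $\tau\ge0$, $r=e^{-\tau}$ and $a,t\in\T$ define
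\begin{gather*}
k_a(t)=\log|t-ra|+\frac\tau2=\frac12\log\Bigl(|t-a|^2+4\sinh^2\frac\tau2\Bigr),\\
w_i(a)=\int k_ad_i\,dm=\log|q_i(ra)|+\frac{\nu_i\tau}2 .
\end{gather*}
Both quantities are nondecreasing in $\tau$. For distinct $a,b\in\T$ put
$$
D=k_a-k_b,\quad X=(D-L)_+,\quad Y=(-D-L)_+,\quad D_0=D-X+Y .
$$
Thus $D_0$ is $D$ truncated at the levels $\pm L$, and it is a Lipschitz function. For $s\in\T$ let $z_s=r(b-\gamma sa)/(1-\gamma s)$, and let $z_s^*$ be whichever of $z_s$ and $1/\bar z_s$ lies in the closed disc. The following three remainders have nonnegative integrands:
\begin{gather*}
R_1=\frac12\int H(z_s^*)\,dm(s),\qquad R_2=\int Xd_2\,dm,\\
R_3=\int\Bigl(\frac\omega2|D_0'|+D_0'\psi\Bigr)dm .
\end{gather*}

\begin{lem}\label{basic}
For $\tau\ge0$ and distinct $a,b\in\T$,
\begin{align*}
w_1(a)+w_2(b)\le{}&M+\log B(\nu,\omega)-\frac{\nu h}{4\pi^2}|a+b|^2\\
&-R_1-R_2-R_3+\nu\min\Bigl\{\frac\tau2,\frac{2\tau^2}{\gamma|a-b|}\Bigr\}.
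\end{align*}
\end{lem}
\begin{pf}
Let $u=\frac12(k_b+X)+\frac12(k_a+Y)$. Then $k_a=u+D_0/2-Y$ and $k_b=u-D_0/2-X$. Hence
\begin{equation}\label{split}
w_1(a)+w_2(b)\le\int u\,(d_1+d_2)\,dm+\frac12\int D_0(d_1-d_2)\,dm-R_2 .
\end{equation}
The reflection of $\T$ that exchanges $a$ and $b$ changes the sign of $D$. So $\int D_0\,dm=0$, and the functions $k_b+X$ and $k_a+Y$ have the same mean.

By Jensen's formula, for $t\in\T$,
\begin{align*}
(k_b+X)(t)&=\frac\tau2+\log\max\{|t-rb|,\gamma|t-ra|\}\\
&=\frac\tau2+\int\log|(1-\gamma s)(t-z_s)|\,dm(s)=I+\int\log|t-z_s^*|\,dm(s),
\end{align*}
where
\begin{equation}\label{I}
I=\frac\tau2+\int\log\max\{|1-\gamma s|,\,r|b-\gamma sa|\}\,dm(s).
\end{equation}
In particular, $I$ is the common mean. By~(\ref{pot}), the integral of $k_b+X$ against $d_1+d_2$ equals $\nu I+M-2R_1$. In the same way, that of $k_a+Y$ is at most $\nu I+M$. So the first term on the right of~(\ref{split}) is at most $\nu I+M-R_1$.

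Every level set of $D$ is the intersection of $\T$ with another circle or a line, so it has at most two points. The total variation of $D_0$ is therefore at most $4L$. By~(\ref{der}), the second term in~(\ref{split}) equals
$$
\int D_0\psi'\,dm=-\int D_0'\psi\,dm=\frac\omega2\int|D_0'|\,dm-R_3\le\frac{\nu hL}\pi-R_3 .
$$

It remains to estimate $\nu I+\nu hL/\pi$. Write $|a-b|=2\sin\beta$ and $|a+b|=2\cos\beta$ with $0<\beta\le\pi/2$. Put
$$
\ell(\theta)=\log|1-\gamma e^{i\theta}|,\qquad E(\theta)=\ell(\theta+\beta)-\ell(\theta-\beta).
$$
The function $\ell$ has mean zero and $E$ is odd, so (\ref{I}) becomes
$$
I=\frac\tau2+\int(E-\tau)_+\,dm=\frac12\int\max\{|E|,\tau\}\,dm .
$$
The numbers $e^{2\ell(\theta\pm\beta)}$ are at most $4$, and their difference is $4\gamma\sin\beta\sin\theta$. Hence $E\ge\frac12\gamma\sin\beta\sin\theta$ on $(0,\pi)$, and $m\{|E|<\tau\}\le2\tau/(\gamma\sin\beta)$. Consequently
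$$
I\le I_0(\beta)+\min\Bigl\{\frac\tau2,\frac{\tau^2}{\gamma\sin\beta}\Bigr\},
$$
where
\begin{align*}
I_0(\beta)=\frac1{2\pi}\int_0^\pi E\,d\theta&=\frac1\pi\int_0^\beta\bigl(\ell(\pi+\theta)-\ell(\theta)\bigr)d\theta\\
&=\frac1\pi\int_0^\beta\operatorname{artanh}(\sin h\cos\theta)\,d\theta .
\end{align*}
The last expression gives
$$
I_0(\pi/2)-I_0(\beta)\ge\frac{\sin h}\pi(1-\sin\beta)\ge\frac{h}{4\pi^2}|a+b|^2 .
$$
Finally, $I_0(\pi/2)$ is the mean of $X$ for $\tau=0$, $a=-1$, $b=1$. In that case $D=\log|\cot(\theta/2)|$, and so
$$
\nu I_0(\pi/2)+\frac{\nu hL}\pi=\frac\nu\pi\int_0^h\log\cot\frac\theta2\,d\theta=\log B(\nu,\omega).\ \ \ \Box
$$
\end{pf}

\begin{thm}\label{sup}
If $\deg p\le\nu$ and $p$ has no zeros on $\T$, then
$$
\|p_1\|_C\|p_2\|_C\le B(\nu,\omega(p))\,\|p\|_C .
$$
\end{thm}
\begin{pf}
Apply Lemma~\ref{basic} with $\tau=0$, take the supremum over $a\ne b$, and let $\omega$ decrease to $\omega(p)$. $\ \ \Box$
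\end{pf}

\section{Estimate in the norm of the coefficients}

Passing from Theorem~\ref{sup} to the $1$-norm by~(\ref{norms}) may cost a factor of order $\nu$. We now remove this loss for $\omega\ge4\pi$. In the two lemmas below we assume that $\Omega:=\nu h\ge4\pi$, and we take
$$
\tau=h/\sqrt\Omega<0.3\,h,\qquad\Delta(a,b)=M+\log B(\nu,\omega)+4-w_1(a)-w_2(b).
$$

If $|a-b|\ge1$, the last term in Lemma~\ref{basic} is at most $2h/\gamma\le4$. If $|a-b|<1$, then $|a+b|^2>3$, and that term is at most $\sqrt\Omega/2\le3\Omega/(8\pi^2)+\pi^2/6$. In both cases
\begin{equation}\label{def}
\Delta(a,b)\ge\frac{\Omega}{8\pi^2}|a+b|^2+R_1+R_2+R_3 .
\end{equation}
By continuity, this inequality without the remainders also holds for $a=b$.

\begin{lem}\label{crude}
We have $\iint e^{-\Delta(a,b)}\,dm(a)\,dm(b)\le Ch^2$. Moreover, put $\varepsilon_0=e^{-4\pi}/9$. If $h\le\varepsilon_0$ and $\nu_2\le\varepsilon_0\nu$, then $\Delta\ge\Omega$ everywhere.
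\end{lem}
\begin{pf}
Since $\Delta\ge0$, we may assume that $h\le1$. Then $\Omega=\omega$, and $\log B(\nu,\omega)\ge\frac\omega\pi\log\frac1h$ by~(\ref{Bsize}). Put $F=f^{\pi/\omega}$. In the disc we have $2\log|q_1|\le M-\log|f|$ and $2\log|q_2|\le M+\log|f|$. As the $w_i$ are nondecreasing in $\tau$, for any $\sigma_1,\sigma_2\ge\tau$ we get
\begin{equation}\label{cr}
-\Delta(a,b)\le\frac\omega{2\pi}\log\left(h^2\,\frac{|F(e^{-\sigma_2}b)|}{|F(e^{-\sigma_1}a)|}\right)+\frac{\nu_1\sigma_1+\nu_2\sigma_2}2 .
\end{equation}
By~(\ref{car}), for $0<\sigma\le1$,
$$
|F(e^{-\sigma}t)|^{\pm1}\le3/\sigma,\qquad\int|F(e^{-\sigma}t)|^{\pm2}\,dm\le3/\sigma .
$$
Take $\sigma_1=\sigma_2=h$. Since $\omega\ge4\pi$,
$$
e^{-\Delta}\le e^{-4\pi\Delta/\omega}\le e^{2\pi}h^4|F(e^{-h}b)|^2|F(e^{-h}a)|^{-2},
$$
and integration proves the first claim. For the second, take $\sigma_1=h$ and $\sigma_2=h/\varepsilon_0$. Then (\ref{cr}) gives $-\Delta\le\frac\omega{2\pi}\log(9\varepsilon_0)+\omega=-\omega$. $\ \ \Box$
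\end{pf}

\begin{lem}\label{two}
For all $a,b,\tilde b\in\T$,
$$
\Delta(a,b)+\Delta(a,\tilde b)\ge c\,\Omega\min\{1,|b-\tilde b|^2/h^2\}.
$$
The same holds with the two arguments of $\Delta$ interchanged.
\end{lem}
\begin{pf}
The second statement follows from the first by exchanging $q_1$ and $q_2$. Let $\varepsilon_1\le\varepsilon_0$ be a sufficiently small absolute constant. By~(\ref{def}), the left side is at least $c\Omega(|a+b|^2+|a+\tilde b|^2)$, and hence at least $c\Omega|b-\tilde b|^2$. This proves the lemma if $h\ge\varepsilon_1$, or if $b$ or $\tilde b$ is at angular distance more than $\varepsilon_1$ from $-a$. In view of Lemma~\ref{crude}, after a rotation we may assume that
$$
h<\varepsilon_1,\quad\nu_2>\varepsilon_0\nu,\quad a=-1,\quad b=e^{iy},\quad\tilde b=e^{i\tilde y},\quad-\varepsilon_1\le y<\tilde y\le\varepsilon_1 .
$$
Then $\Omega=\omega$. Put $\mu=\tilde y-y$, and mark with a tilde the objects that belong to the pair $(a,\tilde b)$.

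We first describe $D$ near $b$. We have $D(\theta)=k(\theta-\pi)-k(\theta-y)$, where $k$ is even and
$$
k'(x)=\frac{\sin x}{4\sin^2(x/2)+4\sinh^2(\tau/2)} .
$$
Thus $k'(x)\ge1/(2x)$ for $h/2\le x\le1$, and $|k'(\theta-\pi)|\le1$ for $|\theta|\le1$. It follows that
\begin{equation}\label{slope}
-\operatorname{sgn}(\theta-y)\,D'(\theta)\ge\frac1{4|\theta-y|},\qquad\frac h2\le|\theta-y|\le20\varepsilon_1 .
\end{equation}
For $|\theta-y|\le20\varepsilon_1$ we also have $D>0$ and
$$
e^{2(D-L)}=(1+O(\varepsilon_1))\,\frac{h^2}{(\theta-y)^2+\tau^2}.
$$
In this range, therefore, $D>L$ if $|\theta-y|\le2h/3$, and $0<D<L$ if $|\theta-y|\ge2h$. So $D=L$ at a unique point $\theta_*=y+x(y)$ with $2h/3<x(y)<2h$. Implicit differentiation gives $|dx/dy|=|k'(\theta_*-\pi)/D'(\theta_*)|\le8h\le1/2$. Hence
\begin{equation}\label{shift}
\tilde\theta_*-\theta_*\ge\mu/2 .
\end{equation}

Suppose first that $\mu\ge10h$. On the middle third of $[y,\tilde y]$ we have $D_0'\le-1/(4\mu)$ and $\tilde D_0'\ge1/(4\mu)$. There the integrands of $R_3$ and $\tilde R_3$ are at least $(\omega/2-\psi)/(4\mu)$ and $(\omega/2+\psi)/(4\mu)$. Hence $R_3+\tilde R_3\ge\omega/(24\pi)$, and we are done by~(\ref{def}).

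Now suppose that $\mu<10h$. Put $\varepsilon=\mu/200$ and $J=[\tilde\theta_*-2\varepsilon,\tilde\theta_*-\varepsilon]$. By~(\ref{slope}) for $\tilde D$, we have $\tilde X\ge\varepsilon/(8h)$ on $J$. By~(\ref{shift}), $J\subset(\theta_*,y+12h)$, so $D_0'\le-1/(48h)$ on $J$. Thus
\begin{equation}\label{onJ}
\int_Jd_2\,dm\le\frac{8h}\varepsilon\tilde R_2,\qquad\int_J\Bigl(\frac\omega2-\psi\Bigr)dm\le48hR_3 .
\end{equation}

Let $z_J=(1-\varepsilon)e^{i\theta_J}$, where $\theta_J$ is the midpoint of $J$. We have $\tilde z_s=r\tilde b\,(1+hs+O(\varepsilon_1h))$. For $\re s\le-1/2$ this gives $|\tilde z_s|\le1-h/4$ and $|\tilde z_s-z_J|\le Ch$. For such $s$, Harnack's inequality yields $H(z_J)\le C(h/\varepsilon)H(\tilde z_s)$. Integrating over these $s$, we obtain
\begin{equation}\label{har}
H(z_J)\le C\,\frac h\varepsilon\,\tilde R_1 .
\end{equation}

Choose a smooth $\chi$ supported in $J$ with $0\le\chi\le1$, $\int\chi\,dm\ge c\varepsilon$, $|\chi'|\le C/\varepsilon$ and $|\chi''|\le C/\varepsilon^2$. Its harmonic extension satisfies
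$$
|\partial_n\chi(t)|=\left|2\,\mathrm{p.v.}\!\int\frac{\chi(t)-\chi(s)}{|t-s|^2}\,dm(s)\right|\le\frac{C\varepsilon}{|t-z_J|^2}\le CP_{z_J}(t).
$$
Since $H\ge0$, Green's formula gives $|\int\chi\,\partial_nH\,dm|=|\int H\,\partial_n\chi\,dm|\le CH(z_J)$.

By~(\ref{der}), $\nu_2=\psi'+d_2-\partial_nH$. We integrate this identity against $\chi$ and use (\ref{onJ}) and~(\ref{har}):
\begin{align*}
c\nu\varepsilon&\le\int\chi'\Bigl(\frac\omega2-\psi\Bigr)dm+\int\chi d_2\,dm-\int\chi\,\partial_nH\,dm\\
&\le C\,\frac h\varepsilon\,(R_3+\tilde R_2+\tilde R_1).
\end{align*}
By~(\ref{def}), $\Delta(a,b)+\Delta(a,\tilde b)\ge c\nu\mu^2/h=c\,\Omega\mu^2/h^2$. $\ \ \Box$
\end{pf}

\begin{thm}\label{one}
Let $\omega\ge4\pi$. If $\deg p\le\nu$, $p$ has no zeros on $\T$, and $\omega(p)\le\omega$, then
$$
\|p_1\|\,\|p_2\|\le C\,B(\nu,\omega)\,\|p\|_C .
$$
\end{thm}
\begin{pf}
We prove the bound for $\|g_1\|\,\|g_2\|$, where $g_i$ is any polynomial with $\deg g_i\le\nu_i$ and $|g_i|=|q_i|$ on $\T$. For $\nu<8$ it follows from Theorem~\ref{sup} and~(\ref{norms}). For $\nu\ge8$ we have $\Omega\ge4\pi$, so the lemmas apply.

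Let $w_1$ and $w_2$ attain their maxima at $a_0$ and $b_0$. Then $2\Delta(a,b)\ge\Delta(a_0,b)+\Delta(a_0,b_0)$, and similarly in the other variable. Lemma~\ref{two} gives
$$
\Delta(a,b)\ge c\min\bigl\{\Omega,\ \tau^{-2}(|a-a_0|^2+|b-b_0|^2)\bigr\}.
$$
Therefore
$$
e^{-2\Delta}\le e^{-c(|a-a_0|^2+|b-b_0|^2)/\tau^2}+e^{-c\Omega}e^{-\Delta}.
$$
By Lemma~\ref{crude} and the relation $h^2=\Omega\tau^2$,
\begin{equation}\label{gauss}
\iint e^{-2\Delta}\,dm\,dm\le C\tau^2+Ce^{-c\Omega}h^2\le C\tau^2 .
\end{equation}

Let $g_i=\sum g_{ij}z^j$. By the maximum principle, both $g_i(z)$ and $z^{\nu_i}\overline{g_i(1/\bar z)}$ are bounded in modulus by $|q_i(z)|$ in the disc. Parseval's identity on $|z|=e^{-\tau}$ gives
$$
\sum_j|g_{ij}|^2\cosh\bigl(\tau(\nu_i-2j)\bigr)\le\int e^{2w_i}\,dm .
$$
Also $\sum_j1/\cosh(\tau(\nu_i-2j))\le C/\tau$. By the Cauchy--Schwarz inequality, $\|g_i\|^2\le C\tau^{-1}\int e^{2w_i}dm$. Hence
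$$
\|g_1\|^2\|g_2\|^2\le C\tau^{-2}B(\nu,\omega)^2\,\|p\|_C^2\iint e^{-2\Delta}\,dm\,dm,
$$
and (\ref{gauss}) completes the proof. $\ \ \Box$
\end{pf}

\begin{cor}\label{length}
For arbitrary complex polynomials $g_1,g_2$ with $\deg(g_1g_2)=\nu$,
$$
\|g_1\|\,\|g_2\|\le C\delta^\nu\|g_1g_2\|_C\le C\delta^\nu\|g_1g_2\| .
$$
\end{cor}
\begin{pf}
By continuity we may assume that there are no zeros on $\T$. Reflecting the interior zeros of $g_i$ in $\T$ and rescaling, we get $|g_i|=|q_i|$ on $\T$, with $q_i$ as in~(\ref{q}) and $\nu_i=\deg g_i$. The preceding proof applies with $\omega=4\pi\nu$. $\ \ \Box$
\end{pf}

\section{Construction of nearly extremal polynomials}

For $p$ with no zeros on $\T$ put
$$
\Lambda(p)=\frac{|p_1(-1)\,p_2(1)|}{\|p\|}.
$$
By~(\ref{norms}), $\Lambda(p)$ is a lower bound for both of our quotients. We have $\Lambda(p\tilde p)\ge\Lambda(p)\Lambda(\tilde p)$, and (\ref{q}) gives
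\begin{equation}\label{Lam}
\Lambda(p)^2=\frac{|p(1)p(-1)|}{\|p\|^2}\,\left|\frac{f(1)}{f(-1)}\right| .
\end{equation}
We first treat the values of $\omega$ that are multiples of $4\pi$, and then supply the remainder.

\begin{lem}\label{integer}
Let $N\ge1$ and $0\le n\le N/2$ be integers. The supremum of $\Lambda(p)$ under the conditions $\deg p\le4N$, $\omega(p)\le4\pi n$ is at least $\frac14B(4N,4\pi n)$.
\end{lem}
\begin{pf}
Put $\theta_j=(2j-1)\pi/(2N)$ and $Z=\{e^{\pm i\theta_j}:1\le j\le n\}$. Then $Z$ and $-Z$ are disjoint sets of zeros of $z^{2N}+1$. For $0<r<1$ let $Q(z)=\prod(1-r\bar\zeta z)$, the product being taken over the remaining zeros $\zeta$. Define $p$ by~(\ref{q}) with
$$
q_1=Q\prod_{\zeta\in Z}(1-r\bar\zeta z)^2,\qquad q_2=Q\prod_{\zeta\in Z}(1+r\bar\zeta z)^2 .
$$
The function $f$ is a product of $4n$ functions with positive real part, so $\omega(p)\le4\pi n$. As $r\to1$, $p$ tends to a unimodular multiple of $(z^{2N}+1)^2$. By~(\ref{Lam}),
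$$
\log\Lambda(p)\to4\sum_{j=1}^n\log\cot\frac{\pi(j-1/2)}{2N}.
$$
This is the midpoint sum for $\log B(4N,4\pi n)=4\int_0^n\log\cot\frac{\pi x}{2N}\,dx$. The function $\log(x\cot\frac{\pi x}{2N})$ is concave, so its midpoint sum is at least its integral. For $-\log x$ the sum falls short of the integral by at most $\frac12\log2$. Indeed, by convexity the shortfall increases with $n$, and by Stirling's formula it tends to this value. The total loss is at most $\log4$. $\ \ \Box$
\end{pf}

\begin{lem}\label{frac}
For every integer $N\ge1$ and $0\le\alpha\le4$ there is a polynomial $p$ with $\deg p\le20N$, $\omega(p)\le\pi\alpha$ and $\Lambda(p)\ge cN^\alpha$.
\end{lem}
\begin{pf}
Consider the Fej\'er mean of $\operatorname{sgn}\sin\theta$,
$$
S(\theta)=\frac4\pi\sum_{0<j<N,\ j\text{ odd}}\Bigl(\frac1j-\frac1N\Bigr)\sin j\theta .
$$
We have $|S|\le1$. Also $S\ge0$ on $[0,\pi]$, by the Fej\'er--Jackson inequality $\sum_{j=1}^n\sin(j\theta)/j\ge0$ applied at $\theta$ and $\pi-\theta$. Put
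\begin{gather*}
W(\theta)=\Bigl(\frac{\sin N\theta}{N\sin\theta}\Bigr)^2+\frac1N,\\
p(e^{i\theta})=e^{10Ni\theta}\,W(\theta)\Bigl(\cos\frac{\pi\alpha}{16}+iS(\theta)\sin\frac{\pi\alpha}{16}\Bigr)^8 .
\end{gather*}
This is a polynomial of degree at most $20N$, with no zeros on $\T$ and with index $10N$. Here $\varphi=8\arctan(S\tan\frac{\pi\alpha}{16})$, so $\omega(p)\le\pi\alpha$. By concavity, $\varphi\ge\frac{\pi\alpha}2S$ on $[0,\pi]$.

Since $\varphi$ is odd, $\log f=\sum b_jz^j$ has real coefficients and $\varphi=\sum b_j\sin j\theta$. The integral $\int_0^\pi\frac{\sin j\theta}{\sin\theta}\,d\theta$ equals $\pi$ for odd $j$ and $0$ for even $j$. Thus
$$
\log\left|\frac{f(1)}{f(-1)}\right|=\frac2\pi\int_0^\pi\frac{\varphi\,d\theta}{\sin\theta}\ge\alpha\int_0^\pi\frac{S\,d\theta}{\sin\theta}\ge2\alpha\log N-C .
$$
Moreover, $|p(\pm1)|\ge1/16$ and $\|p\|\le\sqrt{20N+1}\,\|W\|_2\le C$. It remains to apply~(\ref{Lam}). $\ \ \Box$
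\end{pf}

\begin{prop}\label{lower}
For all $\nu\ge1$ and $\omega\ge0$ there is a polynomial $p$ with $\deg p\le\nu$, $\omega(p)\le\omega$ and $\Lambda(p)\ge cB(\nu,\omega)$.
\end{prop}
\begin{pf}
We may assume that $\omega\le\pi\nu/2$. Since $\Lambda(1)=1$, we may also assume that $\nu\ge16$. Put
$$
N_2=\Bigl\lfloor\frac{\nu}{40(1+\omega)}\Bigr\rfloor,\qquad N_1=\Bigl\lfloor\frac{\nu-20N_2}4\Bigr\rfloor,\qquad\nu'=4N_1 .
$$
Then $\nu'/\nu\ge1/4$ and $1-\nu'/\nu\le C/(1+\omega)$. Write
$$
\omega'=\min\{\omega,\pi\nu'/2\}=4\pi n+\pi\alpha,
$$
where $n$ is an integer and $0\le\alpha<4$. Then $0\le n\le N_1/2$ and $\omega'\ge\omega/4$. By~(\ref{Bdeg}), $B(\nu',\omega')=B(\nu',\omega)\ge cB(\nu,\omega)$. Also
$$
\frac{B(\nu',\omega')}{B(\nu',4\pi n)}\le\exp\Bigl(\frac1\pi\int_{4\pi n}^{\omega'}\log\frac{2\nu}s\,ds\Bigr)\le C\Bigl(\frac\nu{1+\omega'}\Bigr)^\alpha\le C(1+N_2)^\alpha .
$$
Take the product of a polynomial from Lemma~\ref{integer} with $N=N_1$ and the polynomial from Lemma~\ref{frac} with $N=N_2$. The second factor is omitted if $N_2=0$. $\ \ \Box$
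\end{pf}

For $\omega<\pi$ the $1$-norm requires a different example, in which the factors are bounded on $\T$ but their coefficients are spread out. We use the filters of I.~Daubechies~\cite{Dau}. Their asymptotic behavior is studied in~\cite{SS}; the one fact that we need about their phase is proved below.

\begin{prop}\label{spectral}
For all $\nu\ge1$ we have $\delta_0(\nu,0)\ge c\nu$.
\end{prop}
\begin{pf}
It suffices to consider $\nu=4n+2$ with $n$ large. Let
$$
V(\theta)=\lambda_n\int_\theta^\pi\sin^{2n-1}x\,dx,
$$
where $\lambda_n\le C\sqrt n$ is chosen so that $V(0)=1$. This is an even trigonometric polynomial of degree $2n-1$ with $0\le V\le1$ and $V(\theta)+V(\pi-\theta)=1$. On $[-1,1]$ the function $1-V$ and its first four derivatives are $O(e^{-cn})$. Hence $\log V\le-cn$ on $[\pi-1,\pi+1]$.

By the Fej\'er--Riesz theorem, $V=|q|^2$ for a polynomial $q$ of degree $2n-1$ with $q(0)>0$ and no zeros in the open disc. Put $Q=(1+z^2)q$. The function $|Q|^2=4V\cos^2\theta$ and its derivative are bounded uniformly in $n$, because $\cos^2\theta\,|\sin\theta|^{2n-1}\le C/n$. So the sum of the moduli of its Fourier coefficients is at most $C$.

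We claim that $\|Q\|\ge c\sqrt n$. The argument of $q$ is the odd function
$$
\vartheta(\theta)=\frac1{4\pi}\,\mathrm{p.v.}\!\int_{-\pi}^\pi\cot\frac{\theta-x}2\,\log V(x)\,dx .
$$
Fix a smooth $\chi_0$ with $0\le\chi_0\le1$ that is supported in $(-1,1)$ and equals $1$ on $[-\frac34,\frac34]$. The function $\chi_0\log V$ tends to zero in $C^4$, so its contribution to $\vartheta'''$ tends to zero uniformly. The function $(1-\chi_0)\log V$ is nonpositive, and its integral is at most $-cn$. Since $\cot'''\le-2$, it follows that $\vartheta'''\ge cn$ on $[-\frac12,\frac12]$. As $\vartheta''(0)=0$, we get $\vartheta''\ge cn$ on $[\frac14,\frac12]$.

Fix a smooth nonzero $\chi\ge0$ supported in $[\frac14,\frac12]$. The $j$-th Fourier coefficient of $\chi Q$ is
$$
\int2\chi\sqrt V\cos\theta\;e^{i(\vartheta+\theta-j\theta)}\,dm .
$$
The amplitude is bounded in $C^1$, and the second derivative of the phase is at least $cn$. By van der Corput's lemma~\cite[Chapter~V]{Zyg}, the integral is $O(n^{-1/2})$ uniformly in $j$. Parseval's identity now gives $c\le\int\chi|Q|^2dm\le Cn^{-1/2}\|Q\|$, which proves the claim.

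Take $q_1=q_2=Q(rz)/Q(0)$ in~(\ref{q}), with $r<1$. Then $\omega(p)=0$, and the limit of $\|p_1\|\,\|p_2\|/\|p\|$ as $r\to1$ is at least $c\|Q\|^2\ge cn$. $\ \ \Box$
\end{pf}

We have now proved all parts of the main result.

\begin{thm}\label{main}
There are absolute constants $c,C>0$ such that, for all integers $\nu\ge1$ and all $\omega\ge0$,
\begin{gather*}
c\,B(\nu,\omega)\le\delta_C(\nu,\omega)\le B(\nu,\omega),\\
c\,B(\nu,\max\{\omega,\pi\})\le\delta_0(\nu,\omega)\le C\,B(\nu,\max\{\omega,\pi\}).
\end{gather*}
\end{thm}
\begin{pf}
The first line follows from Theorem~\ref{sup} and Proposition~\ref{lower}. For the second, recall that $B(\nu,\omega)\asymp\nu^{\omega/\pi}$ uniformly for $\omega\le4\pi$. The upper bound then follows from Proposition~\ref{small} if $\omega\le4\pi$, and from Theorem~\ref{one} otherwise. The lower bound follows from Proposition~\ref{spectral} if $\omega\le\pi$, and from Proposition~\ref{lower} otherwise. $\ \ \Box$
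\end{pf}

The case $\omega=\pi\nu/2$ shows that Corollary~\ref{length} is also sharp up to the value of $C$.

\section{Consequences for the factorization algorithm}

The algorithm of~\cite{Ad} begins by finding $\varkappa$ as the mean of $\re(z\frac d{dz}\log p)$ over $\T$. After $\varkappa$ is subtracted from this integrand, $\omega(p)$ is the oscillation of its primitive. Let $\omega$ be any upper bound for $\omega(p)$. By Proposition~\ref{small}, Theorem~\ref{sup} and~(\ref{norms}), the explicit value
\begin{equation}\label{choice}
\delta_0=\sqrt{(\varkappa+1)(\nu-\varkappa+1)}\times
\begin{cases}1,&\omega\le\pi,\\ B(\nu,\omega),&\omega>\pi,\end{cases}
\end{equation}
is admissible in that algorithm. It never exceeds the general value used there.

\begin{ex}
Let $\nu=1000$, and suppose that the curve $t^{-\varkappa}p(t)$, $t\in\T$, misses some closed ray from the origin. Then $\omega(p)<2\pi$. Formulas (\ref{choice}) and (\ref{Bsize}) give $\delta_0\le501\,(1000e/\pi)^2<4\cdot10^8$, whereas $\delta^{1000}>10^{253}$.
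\end{ex}

The growth described by Theorem~\ref{main} is also present in the linear systems themselves. Let $c_j$ be the Fourier coefficients of $1/p$, and let $T=(c_{i-j-\varkappa})_{i,j=0}^n$ with $n\ge\nu$. Matrices carry the induced $1$-norm.

\begin{cor}
Let $p$ run over the polynomials with $\deg p\le\nu$, no zeros on $\T$, and $\omega(p)\le\omega$. Then, for every $n\ge\nu$,
$$
\frac c\nu\,B(\nu,\max\{\omega,\pi\})\le\sup_p\frac{\|T^{-1}\|}{\|p\|}\le C\,B(\nu,\max\{\omega,\pi\}).
$$
In particular, for a sequence $\omega=\omega_\nu$, the supremum is bounded by a polynomial in $\nu$ if and only if $\omega_\nu$ is bounded. It is $e^{o(\nu)}$ if and only if $\omega_\nu=o(\nu)$.
\end{cor}
\begin{pf}
By Theorem~\ref{main}, it suffices to show that
\begin{equation}\label{T}
\|T^{-1}\|\le\|p_1\|\,\|p_2\|\le(2\varkappa+1)\|T^{-1}\| .
\end{equation}
We may assume that $p$ and $p_1=\sum p_{1,j}z^j$ are monic and that $p(0)\ne0$. If one factor is constant, then $T$ is triangular and $\|T^{-1}\|=\|p\|$. Otherwise the first inequality in~(\ref{T}) is \cite[Corollary~5.1]{Ad}. By \cite[Theorem~5.1]{Ad}, for $0\le j\le\varkappa$ the generating polynomial $U_j$ of the $j$-th column of $T^{-1}$ is the product of $p_2$ and the polynomial part of $z^{j-\varkappa}p_1$. Hence $U_0=p_2$ and $U_j-zU_{j-1}=p_{1,\varkappa-j}\,p_2$ for $1\le j\le\varkappa$. Summing the norms gives the second inequality. The last two statements follow from (\ref{B}) and~(\ref{Bsize}). $\ \ \Box$
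\end{pf}

\section{Conclusion}

The degree and the oscillation of the argument determine, up to an absolute constant, the largest possible value of $\|p_1\|\,\|p_2\|/\|p\|$ in both norms. For bounded oscillation the constant $\delta_0$ of~\cite{Ad} can be taken polynomial in the degree, and the exponent starts to grow exactly at $\omega=\pi$. The bounds in Proposition~\ref{small}(i), Theorem~\ref{sup} and formula~(\ref{choice}) are explicit. We have not computed the absolute constants in Theorem~\ref{main}, and its lower bounds concern the worst index rather than a prescribed one.

\begin{thebibliography}{99}

\bibitem{Ad} V.M. Adukov, On Wiener--Hopf factorization of scalar polynomials, arXiv:1806.01646 (2018).

\bibitem{BB} D.A. Bini, A. B\"ottcher, Polynomial factorization through Toeplitz matrix computations, Linear Algebra Appl. 366 (2003) 25--37.

\bibitem{BP} H. Boche, V. Pohl, Spectral factorization for polynomial spectral densities---impact of dimension, IEEE Trans. Inform. Theory 53 (2007) 4236--4241.

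\bibitem{Boyd} D.W. Boyd, Two sharp inequalities for the norm of a factor of a polynomial, Mathematika 39 (1992) 341--349.

\bibitem{BCK} D.A. Brannan, J.G. Clunie, W.E. Kirwan, On the coefficient problem for functions of bounded boundary rotation, Ann. Acad. Sci. Fenn. Ser. A I 523 (1973).

\bibitem{Dau} I. Daubechies, Orthonormal bases of compactly supported wavelets, Comm. Pure Appl. Math. 41 (1988) 909--996.

\bibitem{Duren} P.L. Duren, Theory of $H^p$ Spaces, Academic Press, New York, 1970.

\bibitem{Law} W. Lawton, Spectral factorization and lattice geometry, arXiv:1110.5277 (2011).

\bibitem{Mahler} K. Mahler, An application of Jensen's formula to polynomials, Mathematika 7 (1960) 98--100.

\bibitem{Pr} I.E. Pritsker, Norms of products and factors polynomials, arXiv:math/0101164 (2001).

\bibitem{SS} J. Shen, G. Strang, Asymptotics of Daubechies filters, scaling functions, and wavelets, Appl. Comput. Harmon. Anal. 5 (1998) 312--331.

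\bibitem{Zyg} A. Zygmund, Trigonometric Series, 2nd ed., Cambridge University Press, 1959.

\end{thebibliography}

\end{document}
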